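\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\transp}{^{\mathsf T}}
\newcommand{\mat}[1]{\mathrm{#1}}
\newcommand{\matA}{\mat{A}}
\newcommand{\matR}{\mat{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\varimax}{\textsc{varimax}}
\newcommand{\coloring}{\textsc{3-coloring}}
\newcommand{\sat}{\textsc{3sat}}

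\title{NP-Hardness and Inapproximability of Varimax Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Varimax rotation is the classical way to turn principal components into
sparse factors. We reduce from \coloring{} to show that it is NP-hard and has
no PTAS (unless P=NP). Assuming that \sat{} on formulas of size $m$ needs time
$2^{m^{1-o(1)}}$, we exclude approximation within
$2^{(\log n)^{1-\epsilon}}$. Under the same assumption, no polynomial time
method, whatever its criterion, can tell whether the principal subspace has
an orthonormal basis of nearly sparse factors or contains no nearly sparse
vector at all. In contrast, the minimization form of the quartimax criterion
has a constant-factor approximation algorithm.
\end{abstract}

\section{Introduction}

The search for interpretable factors goes back to Thurstone~\cite{T35}, who
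proposed rotating the factors until they show \emph{simple structure}, with
most loadings close to zero. Rotation keeps the subspace, so it loses no
explained variance. The idea became an optimization problem with the
quartimax criterion~\cite{C53,NW54} and Kaiser's varimax
criterion~\cite{K58}, and PCA followed by varimax is still a standard tool of
data analysis.

Let $\matA\in\R^{n\times r}$ hold the loadings of $n$ variables on $r$
factors, with rows $\va_1,\ldots,\va_n$. For an orthogonal matrix
$\matR=[\vu_1,\ldots,\vu_r]$, the three classical criteria are
\[
Q(\matR)=\sum_{j}\norm{\matA\vu_j}_4^4,\qquad
V(\matR)=Q(\matR)-\frac1n\sum_j\norm{\matA\vu_j}_2^4,\qquad
C(\matR)=\sum_i\norm{\va_i}_2^4-Q(\matR).
\]
Quartimax maximizes $Q$. Equivalently it minimizes Carroll's criterion $C$,
which vanishes exactly when each variable loads on at most one factor. Varimax
maximizes $V$, the total dispersion of the squared loadings:
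\begin{center}
\fbox{%
\begin{minipage}{0.8\textwidth}
\begin{description}\itemsep-3pt
\item[Problem:] \varimax{}
\item[Input:] Loading matrix $\matA\in\R^{n\times r}$; target $M\ge0$.
\item[Question:] Is $V(\matR)\ge M$ for some orthogonal $\matR\in\R^{r\times r}$?
\end{description}
\end{minipage}}
\end{center}
When $\matA$ has orthonormal columns, $V=Q-r/n$ and all three criteria have
the same optimizers. This case is also the $\ell_4$ formulation of orthogonal
dictionary learning~\cite{ZYLWM20}. In practice the rows of $\matA$ are often
scaled to unit length first (\emph{Kaiser normalization}).

Rohe and Zeng~\cite{RZ23} proved that the \emph{global} maximizer of $V$
recovers the factors in a broad class of models. Bing et al.~\cite{BHJZ23}
describe its computation as a longstanding problem, and analyze a substitute
under a statistical model. For sparse PCA, the other route to sparse factors,
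NP-hardness and inapproximability were established by
Magdon-Ismail~\cite{M17} and by Chan et al.~\cite{CPR16}. We know of no such
result for varimax. Optimizing a general cubic over the orthogonal group is
NP-hard~\cite{LLY25}, as is dictionary learning without
orthogonality~\cite{T15}, but those results do not cover the criteria above.

We show that optimizing any of $Q,V,C$ is NP-hard and admits no PTAS
(Theorem~\ref{thm:noPTAS}). Our main result, Theorem~\ref{thm:main}, is that
under a worst-case assumption on \sat{} one cannot even detect simple
structure, and so cannot approximate $Q$ or $V$ within an almost polynomial
factor. Finally, $C$ can be approximated within a constant factor
(Theorem~\ref{thm:alg}). We do not know whether P$\ne$NP alone excludes every
constant factor for $V$.

The closest earlier work concerns a \emph{single} direction. Barak et
al.~\cite{BBHKSZ12}, building on~\cite{ABDFS09,HM13}, give a subexponential
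reduction from \sat{} to $\max_{\norm{\vu}_2=1}\norm{\matA\vu}_4$ with gap
$2^{(\log n)^{1/2-\epsilon}}$; see~\cite{HT26} for a recent account. Such a
gap says little about rotation, because one direction is one of $r$ terms and
the gap is much smaller than $r$. We need a satisfying assignment to produce a
whole basis of sparse vectors, for a subspace that is written down without
knowing the assignment. We get it from a zero-knowledge encoding of the
assignment.

{\bf Notation.}
Matrices are $\matA,\matR,\ldots$; vectors are $\vu,\vz,\ldots$; and graphs are
$G,H$. For a matrix, $\norm{\cdot}_2$ is the spectral norm. A \emph{factor} is
a column of $\matA\matR$. For a unit vector $\vz\in\R^n$, its \emph{mass} on a
set $S$ of coordinates is $\sum_{i\in S}z_i^2$, and its \emph{kurtosis} is
$n\norm{\vz}_4^4$ (about $3$ for a random vector). We write $D(\cdot\|\cdot)$
for relative entropy and $I(\cdot\,;\cdot)$ for mutual information, in nats.

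\section{Reduction from \coloring{}}

\begin{center}
\fbox{%
\begin{minipage}{0.8\textwidth}
\begin{description}\itemsep-3pt
\item[Problem:] \textsc{gap} \coloring{}
\item[Input:] Graph $G$ with edge set $E$ and all degrees between $1$ and $d_0$.
\item[Question:] Is $G$ 3-colorable (\textsc{yes}), or does every 3-coloring
leave at least $\epsilon_0|E|$ edges monochromatic (\textsc{no})?
\end{description}
\end{minipage}}
\end{center}
Both of our reductions start from this problem, and both use the next two
lemmas. The first is Dinur's quasi-linear PCP followed by standard linear-size
reductions.

\begin{lemma}[\cite{D07,PY91,P94}]\label{lem:pcp}
For some constants $d_0,\epsilon_0>0$, there is a polynomial time reduction
from \sat{} to \textsc{gap} \coloring{} that maps formulas of size $m$ to graphs
with $m(\log m)^{O(1)}$ edges.
\end{lemma}

\begin{lemma}[\cite{MS65}]\label{lem:ms}
If the cliques of a graph $H$ have size at most $K$ and $\vp\ge\bm0$, then
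$\sum p_ip_j\ge\norm{\vp}_1^2/K$. The sum is over all ordered pairs $(i,j)$ that
are not edges of $H$, including $i=j$.
\end{lemma}

\begin{theorem}[No PTAS]\label{thm:noPTAS}
For some constant $\epsilon>0$, it is NP-hard to approximate any of $\max V$,
$\max Q$, $\min C$ within a factor $1+\epsilon$. This holds for integer matrices
with orthogonal columns of equal length, and it also holds for the problems
with Kaiser normalization.
\end{theorem}

\begin{proof}
\emph{A tiling problem.}
Introduce Boolean variables $x_{vc},z_{ec}$ for vertices $v$, edges $e$ and
colors $c$. Require exactly one true variable in each clause
$(x_{v1},x_{v2},x_{v3})$ and, for $e=uv$, in each clause
$(x_{uc},x_{vc},z_{ec})$. Take four copies of every clause.

For a variable with $4t$ occurrences, arrange $t$ copies of $K_{4,3}$ in a
cycle. Fix an edge of $K_{4,3}$, and in each copy move its right endpoint to
the corresponding vertex of the next copy. This gadget is a connected simple
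bipartite graph with $4t$ left vertices of degree $3$ and $3t$ right vertices
of degree $4$. Attach its left vertices to the $4t$ clauses, one each. The
\emph{elements} are all the gadget edges and all the clauses; let
$r=\Theta(|E|)$ be their number. Each gadget vertex defines a \emph{tile}, the
set of four elements incident to it.

A proper coloring gives a partition of the elements into tiles: take the left
tiles of true variables and the right tiles of false ones. Conversely, consider
disjoint tiles that miss $t'$ elements. In a gadget with no missed edge they
form exactly one side, which defines a truth value. A covered clause whose three
gadgets have no missed edge is satisfied. So all but $O(t')$ clauses are
satisfied, and we get a coloring with $O(t')$ monochromatic edges. Hence in the
\textsc{no} case disjoint tiles cover at most $(1-\epsilon_1)r$ elements, for a
constant $\epsilon_1>0$.

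Let $H$ join two elements when they share a tile, and let $N[i]$ be the closed
neighborhood of $i$. Two distinct tiles meet in at most one element. They meet
only if they are adjacent in a gadget, or are left tiles of different gadgets
with the same clause. So no three tiles meet pairwise in three different
elements, and every clique of $H$ lies in a tile. It also follows that $|N[i]|$
is $7$ for an edge and $10$ for a clause, and that for $i\ne j$ the size of
$N[i]\cap N[j]$ is $4$ if $i,j$ are adjacent and at most $2$ otherwise.

\emph{The matrix.}
The columns of $\matA$ are indexed by the elements. For each $i$, include
$2^{10}$ rows supported on $N[i]$, using every $\pm1$ pattern equally often. If
$|N[i]|=7$, also include $3\cdot2^{10}$ copies of the row $\ve_i$. Then
$\matA\transp\matA=10\cdot2^{10}\,\mat{I}$. For a unit vector $\vu$, put
$p_i=u_i^2$, and let $\nu$ be the sum of $p_ip_j$ over ordered nonadjacent pairs
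$i\ne j$. Averaging over the signs,
\[
F(\vu):=2^{-10}\norm{\matA\vu}_4^4
=10\norm{\vp}_2^2+3\sum_{i\ne j}|N[i]\cap N[j]|\,p_ip_j
\le\frac{23}{2}-2\Bigl(\norm{\vp}_2^2+\nu-\frac14\Bigr)-4\nu .
\]
The bracket is nonnegative by Lemma~\ref{lem:ms}, so $F\le23/2$. Equality holds
for \emph{tile vectors}, which are $\pm\frac12$ on a tile and zero elsewhere.

Suppose $F(\vu)\ge23/2-\delta$ for a small $\delta>0$. Then $\nu\le\delta/4$
and $|\norm{\vp}_2^2-\frac14|\le\delta/2$. So some $p_i\ge1/5$, and the mass
outside $N[i]$ is at most $\delta$. The elements with $p_j>\sqrt\delta$ form a
clique, so they lie in a tile $B$. The mass outside $B$ is then at most
$11\sqrt\delta$, and $\norm{\vp-\bm1_B/4}_2^2\le6\sqrt\delta$. Fix a constant
$\delta$ small enough that $\vu$ must be within distance $1/10$ of a tile vector.

\emph{The gap.}
In the \textsc{yes} case, a $4\times4$ Hadamard basis on each tile of the
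partition gives $Q=2^{10}\cdot\frac{23}{2}r$. In the \textsc{no} case, take any
orthogonal $\matR$ and consider its columns with $F\ge23/2-\delta$. Their tiles
are pairwise equal or disjoint, since otherwise two columns would have inner
product at least $\frac14-\frac2{10}$ in absolute value. Each tile serves at
most four columns, since each has mass at least $0.99$ there and the total is
$4$. So there are at most $(1-\epsilon_1)r$ such columns, and
$Q\le2^{10}(\frac{23}{2}-\delta\epsilon_1)r$.

Since $n=\Theta(r)$, we have $V=Q-O(1)$ and $C=O(r)$. The additive gap
$\Omega(r)$ is therefore a constant ratio for all three criteria. For Kaiser
normalization, repeat each row $\va$ exactly $\norm{\va}_2^4$ times. After
normalizing, $Q$ and $C$ are as before, and still $V=Q-O(1)$.
\end{proof}

\section{Inapproximability of \varimax{}}

For larger gaps we use the Satisfiability Hypothesis (SH) of Stearns and
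Hunt~\cite{SH90}: for every $\delta>0$, \sat{} on formulas of size $m$ cannot be
solved in time $2^{O(m^{1-\delta})}$. SH is weaker than the Exponential Time
Hypothesis and is consistent with its recent refutation; see~\cite{MIT26}.

\begin{theorem}[Simple structure is undetectable]\label{thm:main}
Assume SH and fix $0<\epsilon<1/2$. For inputs $\matA\in\R^{n\times r}$ with
orthonormal columns, neither of the following promise problems can be solved in
polynomial time.
\begin{enumerate}
\item[(a)] Let $\Gamma=2^{(\log n)^{1-\epsilon}}$.\\
\textsc{yes}: for some orthogonal $\matR$, every factor has kurtosis at least
$\Gamma$.\\
\textsc{no}: every unit vector in the range of $\matA$ has kurtosis at most $4$.
\item[(b)] Let $\Gamma=2^{(\log n)^{1/2-\epsilon}}$, and let $k$ be part of the
input.\\
\textsc{yes}: for some orthogonal $\matR$, every factor has mass at least
$1-1/\Gamma$ on its $k$ largest loadings (in absolute value).\\
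\textsc{no}: every unit vector in the range of $\matA$ has mass at most
$1/\Gamma$ on every set of at most $\Gamma k$ variables.
\end{enumerate}
\end{theorem}

The entries of our matrices have rational squares, and rounding them to
multiples of $n^{-10}$ has a negligible effect on these quantities. Part (b)
does not mention a criterion. It says that any polynomial time method will
sometimes fail to find even one weakly concentrated factor, although all $r$
factors can be made almost exactly sparse.

\begin{corollary}[No almost polynomial approximation for \varimax]
Assume SH. For every $\epsilon>0$, no polynomial time algorithm approximates
$\max V$ or $\max Q$ within a factor $2^{(\log n)^{1-\epsilon}}$, with or without
Kaiser normalization.
\end{corollary}
\begin{proof}
Use part (a) with a smaller $\epsilon$. In the \textsc{yes} case
$\max V\ge(\Gamma-1)r/n$, and in the \textsc{no} case $V\le Q\le4r/n$. For Kaiser
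normalization, round and scale $\matA$ to an integer matrix and repeat each row
$\va$ exactly $\norm{\va}_2^4$ times. The size stays polynomial, and normalizing
restores $\norm{\matA\vu}_4^4$. Now take the direct sum of two copies, which does
not increase $\max_{\norm{\vu}_2=1}\norm{\matA\vu}_4$. In the \textsc{yes} case
each factor vanishes on half the rows, so $V\ge Q/2$ by Cauchy--Schwarz.
\end{proof}

The rest of this section proves Theorem~\ref{thm:main}. We encode a coloring as
a random vector $\psi$, and construct a subspace $W$ from the covariance of
$\psi^{\otimes T}$. The encoding lets us do this without knowing the coloring.
In the \textsc{yes} case, $W$ has a basis of tensors that correlate with
rank-one tensors. In the \textsc{no} case, every tensor in $W$ is far from rank
one. An isometry then turns rank-one tensors into sparse vectors.

Fix $\gamma\in(0,1/2)$ and an integer $\Delta>1/\gamma$. Implicit constants may
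depend on $\gamma$, and we assume that $|E|$ is large.

\subsection{Hiding the coloring}

We use secret sharing in the style of private circuits~\cite{ISW03} and
zero-knowledge PCPs~\cite{KPT97}. Identify the colors with $\mathbb{F}_3$. For
\emph{columns} $j\in\mathbb{Z}_\Delta$ and \emph{layers} $l=1,\ldots,\Delta$,
introduce variables $x_{v,j},d_{e,0,j},d_{e,l,j},z_{e,l,j}\in\mathbb{F}_3$ and
$s_{e,l}\in\{\pm1\}$. Each edge $e=uv$ has the $\Delta^2+\Delta+1$ \emph{checks}
\[
d_{e,0,j}=x_{u,j}-x_{v,j},\qquad
d_{e,l,j}=s_{e,l}\,d_{e,l-1,j}+z_{e,l,j}-z_{e,l,j+1},\qquad
\sum_j d_{e,\Delta,j}\ne0 .
\]
Let $\chi(v)=\sum_jx_{v,j}$. The first two kinds of check give
$\sum_jd_{e,l,j}=s_{e,1}\cdots s_{e,l}(\chi(u)-\chi(v))$. So if all the checks of
$e$ hold, then $\chi(u)\ne\chi(v)$.

A coloring $\chi$ defines a random assignment $\sigma_\chi$. Choose $x$ uniformly
subject to $\sum_jx_{v,j}=\chi(v)$, choose $s$ and $z$ uniformly, and compute $d$.
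If $e$ is properly colored, each of its checks sees a uniformly random satisfying
assignment. We add a private uniform dummy variable to each check, so that all
checks have the same number of satisfying assignments.

\begin{lemma}\label{lem:zk}
Let $J$ be a set of checks such that, for every vertex $v$, fewer than $\Delta$ of
them belong to edges at $v$. The variables of $J$ have the same joint law under
$\sigma_\chi$ for all colorings $\chi$ that are proper on the edges of $J$.
\end{lemma}
\begin{proof}
For each $v$, choose a column $j_v$ not used by any check of $J$ of the first two
kinds on an edge at $v$. For each edge $e$ of $J$, choose a layer $l_e$ not used
by any of its checks in $J$ of the second kind. Given two colorings $\chi,\chi'$
as in the lemma, add $\chi'(v)-\chi(v)$ to $x_{v,j_v}$. For each edge $e=uv$ of
$J$, multiply $s_{e,l_e}$ by $(\chi'(u)-\chi'(v))/(\chi(u)-\chi(v))\in\{\pm1\}$.
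The vector $(s_{e,l_e}d_{e,l_e-1,j})_j$ has now changed by a vector with sum zero.
There is a unique shift of $z_{e,l_e,\cdot}$ that fixes $z_{e,l_e,0}$ and cancels
this change; apply it.

This is a bijection between the random choices for $\chi$ and those for $\chi'$.
On an edge $e=uv$ of $J$, it changes only $x_{u,j_u}$, $x_{v,j_v}$, the sign and
the $z$'s of layer $l_e$, and the $d_{e,l,j}$ with $l<l_e$ and
$j\in\{j_u,j_v\}$. None of these occurs in $J$.
\end{proof}

Call two checks \emph{near} if their edges share a vertex. Each check is near
$O(1)$ checks. Collections of checks with no near pair between them are
independent under $\sigma_\chi$.

Next we amplify the gap by expander walks~\cite{AFWZ95}. In the \textsc{no} case,
every assignment violates a fraction $\epsilon_2=\epsilon_0/(\Delta^2+\Delta+1)$
of the $N_0$ checks. Put a regular constant-degree expander on the checks, with
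nontrivial normalized eigenvalues at most $\mu\le\epsilon_2/2$ in absolute value.
A \emph{site} is a walk through $\ell$ checks, no two of which are near. The
fraction of walks that are not sites is $O(\ell^2(\mu+1/N_0))$. In the
\textsc{no} case, any assignment satisfies all the checks on at most a fraction
$(1-\epsilon_2/2)^{\ell-1}$ of the walks. Choose the constant $\ell$ to make this
at most $1/(200\Delta)$, and then choose $\mu$ so that at least half the walks are
sites. Let $N=\Theta(|E|)$ be the number of sites. Two sites are \emph{near} if
they contain near checks; each site is near $O(1)$ sites, including itself.

A \emph{label} for a site is a choice of satisfying assignment for each of its
checks. All sites have the same number $L=O(1)$ of labels. As in~\cite{FGLSS96},
let $\mathcal{N}$ be the set of labeled sites, which we call \emph{nodes}, and let
$H$ join two distinct nodes if they agree on all common variables. A clique has at
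most one node per site and extends to an assignment. Therefore,
\begin{equation}\label{eq:clique}
\text{in the \textsc{no} case, the cliques of $H$ have size at most }N/(100\Delta).
\end{equation}

\subsection{The subspace}

Set
\[
\beta=\lceil N^\gamma\rceil,\qquad P=\lceil N\ln N/\beta^2\rceil,\qquad
T=P\beta,\qquad \lambda=T^2/N .
\]
Then $P=N^{1-2\gamma+o(1)}$, $T=N^{1-\gamma+o(1)}$, $\beta T/N\ge\ln N$ and
$\lambda=\Theta(P\log N)$.

Let $\omega$ be a multiset of $T$ nodes. Its \emph{clusters} are the connected
components of its $T$ members under nearness of their sites. A member is
\emph{repeated} if it equals another member. Call $\omega$ \emph{admissible} if
\begin{enumerate}\itemsep-2pt
\item[(i)] any two members are equal or adjacent in $H$;
\item[(ii)] every cluster has fewer than $\Delta$ members; and
\item[(iii)] at most $10\lambda$ members are repeated.
\end{enumerate}
For a cluster $Z$ with fewer than $\Delta$ members and multiplicities
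$m_1,m_2,\ldots$, let
\[
f(Z)=\frac{L^{|Z|}}{m_1!\,m_2!\cdots}\;\Prob[\sigma_\chi\text{ agrees with all of }Z],
\]
where $\chi$ is any coloring that is proper on the $O(1)$ edges of $Z$. Put
$f(Z)=0$ if there is no such coloring. A site has at most one check on the edges
at any vertex, so $f$ is well defined by Lemma~\ref{lem:zk}. It equals $1$ on
singletons, and its nonzero values lie between two positive constants. For
admissible $\omega$, define
\[
\rho(\omega)=\frac{T!}{(NL)^T}\prod_{\text{clusters }Z}f(Z).
\]
We can compute $\rho(\omega)$ in polynomial time for any $G$. If $G$ has a proper
coloring $\chi$, then $\rho(\omega)$ is the probability of obtaining $\omega$ in
the following \emph{experiment}: draw $\sigma_\chi$, draw $T$ independent uniform
sites, and label them by $\sigma_\chi$.

Sort the admissible multisets so that $\rho(\omega_1)\ge\rho(\omega_2)\ge\cdots$,
and choose $r$ to maximize $\eta=r\rho(\omega_r)$. (If there are no admissible
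multisets, the next lemma shows that we may answer \textsc{no}.) Let
$\ve_\omega\in\R^{\mathcal{N}^T}$ be the indicator vector of the orderings of
$\omega$, scaled to unit length. Our subspace is
\[
W=\operatorname{span}\{\ve_{\omega_1},\ldots,\ve_{\omega_r}\}.
\]
Call $\psi\in\mathbb{C}^{\mathcal{N}}$ \emph{flat} if it has exactly $N$ nonzero
entries, each of modulus $N^{-1/2}$.

\begin{lemma}\label{lem:yes}
In the \textsc{yes} case, $1\ge\eta=\Omega(\lambda^{-1/2})$, and $W$ has an
orthonormal basis in which every vector $\vu$ satisfies
$|\ip{\vu}{\psi^{\otimes T}}|^2\ge\eta/8$ for some flat $\psi$.
\end{lemma}
\begin{proof}
Since $\rho$ is a probability, $\eta\le1$. In the experiment, (i) always holds.
Condition (ii) fails with probability $O(T^\Delta/N^{\Delta-1})=o(1)$. The
expected number of repeated members is at most $\lambda$, so (iii) fails with
probability at most $1/10$.

Let $X=\sum\ln f(Z)$, summed over the clusters with fewer than $\Delta$ members. We
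bound its variance by the Efron--Stein inequality. Redrawing one of the $T$ sites
affects $O(1)$ clusters, so it changes $X$ by $O(1)$. There is no change unless
the old or new site is near another drawn site, which has probability $O(T/N)$.
Redrawing the random choices of one vertex or edge of $G$ relabels $O(1)$ sites,
so it also changes $X$ by $O(1)$. There is no change unless one of these sites
occurs in a cluster with at least two members, which has probability
$O(T^2/N^2)$. Hence
\[
\operatorname{Var}X=O(T\cdot T/N+N\cdot T^2/N^2)=O(\lambda).
\]
By Chebyshev's inequality, with probability at least $1/2$ the outcome $\omega$ is
admissible and $\ln\rho(\omega)$ lies in a fixed interval of length
$O(\sqrt\lambda)$. So for some $t$, the admissible multisets with
$t\le\rho\le2t$ have total probability $\Omega(\lambda^{-1/2})$. Their number
times $t$ is $\Omega(\lambda^{-1/2})$, and is at most $\eta$.

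Now define a random flat $\psi$. It is supported on the $N$ nodes that agree with
$\sigma_\chi$, and has an independent uniform complex phase at each site. Let
$c_\omega=\ip{\ve_\omega}{\psi^{\otimes T}}$. Then $\Exp|c_\omega|^2=\rho(\omega)$.
Two different multisets that both agree with $\sigma_\chi$ use some site a
different number of times, so the phases give
$\Exp[c_\omega\overline{c_{\omega'}}]=0$ for $\omega\ne\omega'$. Thus
\[
\Exp|\ip{\vw}{\psi^{\otimes T}}|^2\ge\eta/r\qquad\text{for every unit }\vw\in W .
\]
Let $U\subseteq W$ have dimension at least $r/2$. Summing over an orthonormal
basis of $U$, some $\psi^{\otimes T}$ has a projection on $U$ of squared length at
least $\eta/2$. So its real or imaginary part $\vy$ satisfies
$\ip{\vu}{\vy}^2\ge\eta/4$ for a unit $\vu\in U$. Repeating this in orthogonal
complements gives $\lceil r/2\rceil$ orthonormal vectors $\vu$, each with its own
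$\vy$. Complete them to an orthonormal basis, and pair each new vector with a
different $\vu$. Rotate each pair in its plane so that both vectors make an angle
of $45^\circ$ with the projection of $\vy$ on that plane. Both now have squared
inner product at least $\eta/8$ with $\vy$.
\end{proof}

The idea for the \textsc{no} case is the birthday paradox, as in~\cite{ABDFS09}.
Independent samples from $H$ contain many equal or nonadjacent pairs, whereas an
admissible multiset contains few. We obtain approximate independence by
conditioning, as in~\cite{BH13}.

\begin{lemma}\label{lem:no}
In the \textsc{no} case, let $\vy\in W$ be a unit vector. Split the $T$ positions
into sets of sizes $1\le T_1\le T_2$, and view $\vy$ as an
$\mathcal{N}^{T_1}\times\mathcal{N}^{T_2}$ matrix $\mat{Y}$. Then
$\norm{\mat{Y}}_2\le e^{-\kappa}$, where $\kappa=T_1T/N$.
\end{lemma}
\begin{proof}
Suppose not. Then $S=\sum_{a,b}|y(a,b)v(a)w(b)|>e^{-\kappa}$ for some unit vectors
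$\vv,\vw$. Draw $a=(a_1,\ldots,a_{T_1})$ and $b=(b_1,\ldots,b_{T_2})$ from the
distribution $\nu(a,b)=|y(a,b)v(a)w(b)|/S$, and let $\omega$ be their multiset,
which is admissible. The squared entries $y^2,v^2,w^2$ are probability
distributions, and $D(\nu\|y^2)+D(\nu\|v^2\otimes w^2)=-2\ln S$. Hence
\begin{equation}\label{eq:kl}
D(\nu\|y^2)\le2\kappa\qquad\text{and}\qquad I(a;b)\le2\kappa .
\end{equation}
Under $y^2$, the ordering is uniform given $\omega$. We will twice use the
inequality $\Exp_{\nu_1}g\le D(\nu_1\|\nu_2)+\ln\Exp_{\nu_2}e^g$.

For nodes $p,q$, let $h(p,q)=0$ if they are adjacent in $H$, and $h(p,q)=1$
otherwise. Let $\mathcal{F}_{ij}=(a_1,\ldots,a_{i-1},b_1,\ldots,b_{j-1})$, and let
$\pi_{ij},\pi'_{ij}$ be the laws of $a_i,b_j$ given $\mathcal{F}_{ij}$ under $\nu$.
Put $h_{ij}=\sum_{p,q}\pi_{ij}(p)\pi'_{ij}(q)h(p,q)$. We bound
$\sum_{i,j}\Exp h_{ij}$ from both sides.

\emph{Upper bound.}
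Let $X$ count the $a_i$ that are repeated in $\omega$. By (i) and (ii),
$\sum_{i,j}h(a_i,b_j)\le\Delta X$. Under $y^2$ and given $\omega$, the variable $X$
is hypergeometric with mean at most $10\lambda T_1/T=10\kappa$. Comparison with a
binomial~\cite{H63} gives $\Exp_{y^2}e^X\le e^{10(e-1)\kappa}\le e^{18\kappa}$.
With (\ref{eq:kl}), $\Exp_\nu X\le20\kappa$.

Next condition on $\mathcal{F}_{ij}$ and compare the law of $(a_i,b_j)$ with
$\pi_{ij}\otimes\pi'_{ij}$, taking $g=-h$. Since
$\ln(1-(1-1/e)h_{ij})\le-h_{ij}/2$, averaging gives
\[
\tfrac12\Exp h_{ij}\le I(a_i;b_j\mid\mathcal{F}_{ij})+\Exp h(a_i,b_j).
\]
By the chain rule, the information terms sum to $I(a;b)$. Therefore
\[
\sum_{i,j}\Exp h_{ij}\le4\kappa+40\Delta\kappa\le42\Delta\kappa .
\]

\emph{Lower bound.}
Let $U_{ij}$ be the law of a uniform member of what remains of $\omega$ after
removing $\mathcal{F}_{ij}$. Under $y^2$, this is the law of both $a_i$ and $b_j$
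given $(\omega,\mathcal{F}_{ij})$. Fix $j$ and reveal
$\omega,b_1,\ldots,b_{j-1},a_1,\ldots,a_{T_1}$ in this order. The chain rule and
(\ref{eq:kl}) give
\[
\sum_i\Exp\,D\bigl(\operatorname{law}(a_i\mid\omega,\mathcal{F}_{ij})\,\big\|\,U_{ij}\bigr)\le2\kappa .
\]
So the average of these divergences over $(i,j)$ is at most
$2\kappa/T_1=2T/N=o(1)$. The same holds for $b_j$, because $T_2\ge T_1$. By
Pinsker's inequality and convexity, $\pi_{ij}$ and $\pi'_{ij}$ are on average both
within total variation $o(1)$ of $\Exp[U_{ij}\mid\mathcal{F}_{ij}]$. Hence
$\tau_{ij}=\norm{\min(\pi_{ij},\pi'_{ij})}_1$ has average expectation $1-o(1)$.
Lemma~\ref{lem:ms}, applied to $\min(\pi_{ij},\pi'_{ij})$ with (\ref{eq:clique}),
gives $h_{ij}\ge100\Delta\tau_{ij}^2/N$. Therefore
\[
\sum_{i,j}\Exp h_{ij}\ge(1-o(1))\,\frac{100\Delta\,T_1T_2}{N}\ge(50-o(1))\Delta\kappa,
\]
which contradicts the upper bound.
\end{proof}

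\subsection{The loading matrix}

We evaluate tensors on products of sign vectors. This is a discrete form of the
link between the product test and $\ell_4$ norms used in~\cite{HM13,BBHKSZ12}.
Group the $T$ positions into $P$ blocks of length $\beta$. Let $\mathcal{G}$ be a
6-wise independent family of vectors in $\{\pm1\}^{\mathcal{N}^\beta}$, which can be
constructed with size $|\mathcal{N}|^{O(\beta)}$~\cite{ABI86}. Let
$n=|\mathcal{G}|^P$ and
\[
\Phi\vy=n^{-1/2}\bigl(\ip{\vg_1\otimes\cdots\otimes\vg_P}{\vy}\bigr)_{\vg_1,\ldots,\vg_P\in\mathcal{G}},
\qquad
\matA=[\Phi\ve_{\omega_1},\ldots,\Phi\ve_{\omega_r}].
\]
By pairwise independence $\Phi$ is an isometry, so $\matA$ has orthonormal columns
and range $\Phi W$. Both $n$ and the time to construct $\matA$ are at most
$\exp(O(T\log N))=\exp(N^{1-\gamma+o(1)})$.

\begin{lemma}\label{lem:base}
Let $c=1/216$. In the \textsc{yes} case, there is an orthogonal $\matR$ for which
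every factor $\vz$ has mass at least $\eta/9$ on $\{i:nz_i^2\ge e^{cP}\}$. In the
\textsc{no} case, every unit vector in the range of $\matA$ has kurtosis at most $4$.
\end{lemma}
\begin{proof}
\emph{The \textsc{yes} case.}
Let $\psi$ be flat, let $\phi=\psi^{\otimes\beta}$, and let $\xi=|\ip{\vg}{\phi}|$
for a uniform $\vg\in\mathcal{G}$. Then $\Exp\xi^2=1$ and
$\Exp\xi^4=2+|\sum_i\phi_i^2|^2-2\sum_i|\phi_i|^4\ge3/2$. Also $\Exp\xi^6\le15$, by
Khintchine's inequality for the real and imaginary parts and the triangle
inequality in $L_3$. By Cauchy--Schwarz and $(\xi+1)^2\le2(\xi^2+1)$,
\[
\tfrac14\le\bigl(\Exp(\xi^2-1)^2\bigr)^2
\le\Exp(\xi-1)^2\cdot2\,\Exp\bigl[(\xi^2-1)^2(\xi^2+1)\bigr]
\le27\,(2-2\Exp\xi).
\]
So $\Exp\xi\le1-c$, and
$\norm{\Phi\psi^{\otimes T}}_1=\sqrt n\,(\Exp\xi)^P\le\sqrt n\,e^{-cP}$.

Take the factors to be $\vz=\Phi\vu$, for $\vu$ in the basis of
Lemma~\ref{lem:yes}. Each has inner product at least $\sqrt{\eta/8}$ in modulus
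with a unit vector $\Phi\psi^{\otimes T}$. The coordinates with $nz_i^2<e^{cP}$
contribute at most $e^{-cP/2}=o(\sqrt\eta)$ to it. By Cauchy--Schwarz, $\vz$ has
mass at least $\eta/9$ on the other coordinates.

\emph{The \textsc{no} case.}
For a unit $\vy\in W$, the kurtosis of $\Phi\vy$ is
$\Exp\ip{\vg_1\otimes\cdots\otimes\vg_P}{\vy}^4$. Since
$\Exp\ip{\vg}{\vv}^4\le3\norm{\vv}_2^4$, replacing the $\vg_i$ one at a time by
standard Gaussian vectors can only increase it. Wick's formula writes the Gaussian
moment as a sum of $3^P$ terms, in which each block chooses one of the three
pairings of the four copies of $\vy$. Group the blocks into three classes by their
choice, and view $\vy$ as a three-way array. The term is
\[
\sum y_{ijk}\,y_{ij'k'}\,y_{i'jk'}\,y_{i'j'k}
=\sum\mat{B}_{jk,j'k'}\,\mat{B}_{jk',j'k}
\le\norm{\mat{B}}_F^2\le\norm{\mat{Y}}_2^2 ,
\]
where $\mat{Y}_{i,jk}=y_{ijk}$ and $\mat{B}=\mat{Y}\transp\mat{Y}$. By symmetry, we
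may let $i$ index the largest class.

The three terms in which all blocks choose alike equal $1$. In any other term the
largest class has $P-t$ blocks, with $1\le t\le2P/3$, and there are at most
$3(2P)^t$ such terms. Both sides of $\mat{Y}$ then have at least $t/2$ blocks, so
Lemma~\ref{lem:no} gives $\norm{\mat{Y}}_2^2\le e^{-t\beta T/N}\le N^{-t}$. The
total is at most $3+3\sum_{t\ge1}(2P/N)^t=3+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:pcp}, $N\le m^{1+o(1)}$ for a formula of size $m$. So it suffices
to reduce \textsc{gap} \coloring{} to each problem in time
$\exp(N^{1-\Omega(1)})$.

(a) Take $\gamma=\epsilon/2$. In the \textsc{yes} case, Lemma~\ref{lem:base} gives
factors of kurtosis at least $e^{cP}\eta/9=\exp(N^{1-\epsilon+o(1)})$. This exceeds
$\Gamma$, because $\log n\le N^{1-\epsilon/2+o(1)}$. The same lemma gives the
\textsc{no} case.

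(b) Take $\delta=\epsilon/4$, $\gamma=1/2-\delta$ and
$q=\lceil N^{\gamma-\delta}\rceil$. Output $\matA^{\otimes q}$, which has $n'=n^q$
rows, and $k=\lfloor n'e^{-3q}\rfloor$. This takes time
$\exp(N^{1-\delta+o(1)})$. Here $\Gamma$ is defined from $n'$, so
$\log\Gamma\le N^{1/2-\epsilon}=o(q)$.

In the \textsc{no} case, every unit vector in the range has kurtosis at most $4^q$,
because the $2\to4$ norm is multiplicative under tensor products (by Minkowski's
inequality). By Cauchy--Schwarz, its mass on at most $\Gamma k\le e^qk$ coordinates
is at most $(e^qk\,4^q/n')^{1/2}\le(2/e)^q\le1/\Gamma$.

In the \textsc{yes} case, rotate by $\matR^{\otimes q}$. Each factor is a product
$\vz=\vz_1\otimes\cdots\otimes\vz_q$ of factors from Lemma~\ref{lem:base}. Draw a
coordinate $i=(i_1,\ldots,i_q)$ with probability $z_i^2$. Then
$\ln(n'z_i^2)=\sum_tX_t$, where the $X_t=\ln(nz_{t,i_t}^2)$ are independent. Since
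$\Exp\max(1,e^{-X_t})\le2$, their negative parts sum to at most $q$, except with
probability $(2/e)^q$. By the Chernoff bound, at least $q\eta/18$ of the $X_t$ are at
least $cP$, except with probability $e^{-q\eta/72}$. Now
$P\eta=\Omega(\sqrt{P/\log N})\to\infty$, so outside these two events
$n'z_i^2\ge e^{3q}$. At most $k$ coordinates are this large. The remaining mass is
$e^{-\Omega(q\eta)}$, which is at most $1/\Gamma$ because
$q\eta\ge N^{1/2-3\delta-o(1)}$.
\end{proof}

\section{Approximating Carroll's Criterion}

When almost every variable loads on a single factor, $Q$ is close to its upper
bound $\sum_i\norm{\va_i}_2^4$, and the informative quantity is the shortfall $C$.
Theorem~\ref{thm:noPTAS} excludes a PTAS for $C$, but a constant factor is possible
on every input. We combine the greedy ball selection of Charikar et
al.~\cite{CKMN01} with a Procrustes step~\cite{S66}. Charikar and Hu~\cite{CH21}
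obtain a constant factor for a related clustering problem with nonnegative
orthogonal centers.

Discard zero rows, and let row $i$ have weight $w_i=\norm{\va_i}_2^4$ and direction
$\vb_i=\va_i/\norm{\va_i}_2$. Distances are angles between lines.
\begin{enumerate}\itemsep-1pt
\item While rows remain, choose a remaining row (the \emph{center}) whose
\emph{ball}, the set of remaining rows within $16^\circ$ of it, is heaviest. Remove
all remaining rows within $32^\circ$ of the center as one \emph{group}. Flip their
signs so that they have positive inner product with the center.
\item Keep the $r$ heaviest groups $S_1,\ldots,S_r$, padding with empty groups if
necessary.
\item Output the orthogonal $\matR$ that minimizes
$\Pi(\matR)=\sum_j\sum_{i\in S_j}w_i\norm{\vb_i-\vu_j}_2^2$. It is an orthogonal
polar factor of the matrix with columns $\sum_{i\in S_j}w_i\vb_i$.
\end{enumerate}

\begin{theorem}[Constant factor approximation for $C$]\label{thm:alg}
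With polynomially many arithmetic operations and one singular value decomposition,
this algorithm finds an orthogonal $\matR$ with $C(\matR)\le270\min C$.
\end{theorem}
\begin{proof}
We have $C(\matR)=\sum_iw_ic_i$, where $c_i=1-\sum_j\ip{\vb_i}{\vu_j}^4$. If
$m_i=\max_j\ip{\vb_i}{\vu_j}^2$, then for every $j$,
\[
\max\{1-m_i,\;2m_i(1-m_i)\}\le c_i\le2(1-m_i)\le2\norm{\vb_i-\vu_j}_2^2 .
\]
So $C(\matR)$ is at most $2\Pi(\matR)$ plus the weight of the discarded groups.

Fix an optimal rotation, with axes $\vu_j^*$ and costs $c_i^*$. Let \emph{core} $j$
be the set of rows within $8^\circ$ of $\vu_j^*$, and call all other rows
\emph{outliers}. An outlier has $c_i^*\ge\frac12\sin^216^\circ>1/27$. Groups have
diameter at most $64^\circ$ and different cores are at least $74^\circ$ apart, so a
group meets at most one core.

Say that a group is \emph{anchored} at $j$ if its ball meets core $j$. It then
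removes all that remains of core $j$, so at most one group is anchored at $j$. The
ball of an unanchored group consists of outliers. By the greedy choice, it weighs at
least as much as what remains of any core. So the unanchored groups have total
weight at most $2O_1$, where $O_1$ is the weight of their outliers. At most $r$
groups are anchored, so the discarded weight is also at most $2O_1$. Let $O_2$ be the
weight of the other outliers.

To bound the minimum of $\Pi$, give a kept group anchored at $j$ the axis
$\pm\vu_j^*$ that has positive inner product with its center. Every vector in the
group makes an angle of at most $32^\circ+24^\circ$ with this axis. So an outlier in
the group contributes at most $w_i$, and a core row contributes at most $2w_ic_i^*$.
Give each other kept group an unused axis with the better of its two signs; it
contributes at most twice its weight. Altogether,
\[
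C(\matR)\le2\Bigl(2\sum_{\text{cores}}w_ic_i^*+O_2+4O_1\Bigr)+2O_1
\le4\sum_{\text{cores}}w_ic_i^*+270\sum_{\text{outliers}}w_ic_i^*
\le270\min C.\qedhere
\]
\end{proof}

\end{document}
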